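\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\setlist[enumerate]{label=\textup{(\roman*)},topsep=3pt,itemsep=1pt}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemma}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Remark}[Thm]{Remark}
\theoremstyle{remark}
\newtheorem*{Lit}{Literature}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\sO}{\mathscr{O}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sX}{\mathscr{X}}
\newcommand{\hX}{\widehat{X}}
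\newcommand{\hY}{\widehat{Y}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\hpi}{\hat{\pi}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\sint}{\mathbin{\raisebox{1pt}{\tiny$\bullet$}}}
\newcommand{\Ei}{\mathrm{E}_1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\essinf}{ess\,inf}
\numberwithin{equation}{section}

\begin{document}

\title{Doubling Strategies in the Limit of\\ Infinite Risk Aversion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study power utility from terminal wealth in a market with continuous
filtration, when no equivalent martingale measure has finite entropy. As the
relative risk aversion tends to infinity, every nonzero limit point of the
optimal strategies, under any scaling, is a doubling strategy: its gains process
is unbounded below and ends at its running maximum. If the probability space is
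separable and prices keep moving up to the horizon, we determine exactly which
doubling strategies occur for some equivalent probability measure, and we show
that a generic measure produces all of them. The answer depends on the time
intervals on which the market is complete. For complete markets we also find the
exact rate at which the optimal strategy vanishes.
\end{abstract}

\section{Introduction}

This paper is about an agent who maximizes the expected power utility
$\frac1p x^p$ of terminal wealth and whose relative risk aversion $1-p$ is very
large. The financial market is a semimartingale model, possibly incomplete, in
which all martingales are continuous. Nutz~\cite{Nutz.12} proved that the optimal
strategy $\hpi(p)$ vanishes as $p\to-\infty$. If some equivalent martingale
measure has finite entropy, he also found its size and its shape:
$(1-p)\hpi(p)$ converges to the optimal strategy for exponential utility.

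The power utility problems are well posed without the entropy condition, but
there is then no exponential optimizer to serve as a limit. We ask
\emph{what a very risk averse agent does in that case}. As the right scale is
unknown, we admit all of them and call any limit of $\hpi(p_n)/\eps_n$, with
$p_n\to-\infty$ and $\eps_n>0$, a limit direction.

Our first main result classifies these directions. When the entropy is infinite,
every nonzero limit direction is a \emph{doubling strategy}. It accepts unbounded
interim losses and finishes, with probability one, at the highest level it has
ever reached. The limit is thus an arbitrage of the kind that admissibility rules
are designed to exclude, although each $\hpi(p)$ is admissible. A further
restriction arises from every stochastic interval on which the market is complete.
Under two mild assumptions (separability, and prices that do not freeze before the
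horizon) there are no others. In fact, for a generic probability measure
equivalent to the given one, \emph{every} strategy obeying these restrictions is a
limit direction.

The second result gives the scale in a complete market with infinite entropy. The
optimal strategy vanishes more slowly than $1/(1-p)$, at a rate which can be read
off the tail of the logarithm of the state price density. The third result shows
that, in any of our markets, a doubling strategy with constant profit can be made
the limit of the whole family $(1-p)^\alpha\hpi(p)$, for any $\alpha\in(0,1)$, by an
equivalent change of measure.

The phenomenon also occurs in a familiar diffusion model. For a stock with constant
expected return $\nu$ and a square-root variance process $V$ which lies on the
Feller boundary under the martingale measure, we obtain
\[
  \sqrt{1-p}\;\hpi_t(p)\;\to\;\frac{\nu}{V_t}\exp\Big(-\frac{V_t}{2(T-t)}\Big).
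\]
The myopic demand $\nu/((1-p)V_t)$ is therefore asymptotically negligible in
comparison with the hedging demand.

The restrictions on limit directions come from the opportunity process and convex
duality. The main work lies in the converse, where we construct martingale measures
whose densities follow a prescribed increasing process on a logarithmic scale.

Section~\ref{se:prelim} describes the model, and Section~\ref{se:main} states the
results and relates them to earlier work. Section~\ref{se:tools} presents the tools
and the plan of the proofs, while Section~\ref{se:aux} collects auxiliary facts. The
classification is proved in Section~\ref{se:directions} and the results on rates in
Section~\ref{se:rates}. An appendix recalls some properties of continuous local
martingales.

\section{Preliminaries}\label{se:prelim}

We write $\vartheta\sint R$ for the stochastic integral, $X^\tau$ for a stopped
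process and $\|X\|:=\sup_{t\le T}|X_t|$. Processes converge \emph{ucp} if
$\|X^n-X\|\to0$ in probability. A process is \emph{bounded} if it is bounded by a
constant, and a sequence $(X^n)$ is \emph{tight} if $(\|X^n\|)$ is bounded in
probability. The symbol $\propto$ denotes equality up to a positive constant.

\subsection{The Optimization Problem}

Let $T\in(0,\infty)$ and let $(\Omega,\cF,\F,P)$ satisfy the usual conditions, with
$\cF_0$ trivial and $\cF=\cF_T$. The returns of $d$ risky assets are given by a
continuous semimartingale $R$ with $R_0=0$, and there is a bank account with zero
interest. Let $\sP$ be the set of probability measures equivalent to $P$, endowed with
the $L^1(P)$-distance of densities. Let $\sM\subseteq\sP$ consist of the measures under
which $R$ is a local martingale. \emph{Throughout the paper, we assume that}
\begin{equation}\label{eq:standing}
  \sM\ne\emptyset\quad\text{and}\quad\F\text{ is continuous},
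\end{equation}
where the latter means that all martingales are continuous, as in a Brownian
filtration. Both properties persist if $P$ is replaced by any $P'\in\sP$.

The space of \emph{gains processes} is
\[
  \sG:=\{\vartheta\sint R:\ \vartheta\text{ predictable and $R$-integrable}\},
  \qquad \dist(G,G'):=E\big[1\wedge\|G-G'\|\big].
\]
We identify a strategy with its gains process. By Lemma~\ref{le:ucp},
$\vartheta^n\sint R\to\vartheta\sint R$ in $\sG$ if and only if
$\int_0^T(\vartheta^n-\vartheta)^\top d\br{R}\,(\vartheta^n-\vartheta)\to0$ in
probability.

The agent has unit initial capital and chooses a wealth process in
\[
  \sX:=\{1+G:\ G\in\sG,\ 1+G>0\}=\{\cE(G):\ G\in\sG\}.
\]
For $p<0$, maximizing $E[\frac1pX_T^p]$ amounts to minimizing $E[X_T^p]$. There is a
unique optimizer~\cite{KS.99}, which we write as
\[
  \hX(p)=\cE\big(\hG(p)\big),\qquad \hG(p)=\hpi(p)\sint R.
\]
Here $\hpi(p)$ is the vector of fractions of wealth held in the risky assets. We
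write $\hG(p,P')$ if the expectation is taken under $P'\in\sP$. The relative risk
tolerance is always denoted by
\[
  \beta:=\frac1{1-p}\in(0,1).
\]

\subsection{The Case of Finite Entropy}

Let $H(Q|P):=E^Q[\log(dQ/dP)]$ and $\sM^{ent}(P):=\{Q\in\sM:H(Q|P)<\infty\}$. The
two convergences below are due to Nutz~\cite[Theorems~3.1 and~3.2]{Nutz.12}. For the
description of the exponential optimizer, see Kabanov and
Stricker~\cite[Theorem~2.1]{KabanovStricker.02}.

\begin{Prop}\label{pr:known}
\begin{enumerate}
\item We have $\hG(p)\to0$ in $\sG$ as $p\to-\infty$.
\item If $\sM^{ent}(P)\ne\emptyset$, there are $Q\in\sM$ and a $Q$-martingale
$G^{\exp}\in\sG$ with $dQ/dP\propto\exp(-G^{\exp}_T)$. This gains process is optimal
for exponential utility, and $\hG(p)/\beta\to G^{\exp}$ in $\sG$ as $p\to-\infty$.
\end{enumerate}
\end{Prop}

\section{Main Results}\label{se:main}

The proofs of the statements in this section are given in
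Sections~\ref{se:directions} and~\ref{se:rates}.

\subsection{The Limit Directions}

The set of \emph{limit directions} under $P'\in\sP$ is
\[
  \sL(P'):=\big\{G\in\sG:\ \hG(p_n,P')/\eps_n\to G\text{ for some }
  p_n\to-\infty\text{ and }\eps_n>0\big\}.
\]
If $\sM^{ent}(P)\neq\emptyset$ and $P\notin\sM$, then $\sL(P)$ is the half-line
spanned by $G^{\exp}$. To describe the case of infinite entropy, we need a local
notion of completeness. Given stopping times $\sigma\le\tau\le T$, the market is
\emph{complete on $[\sigma,\tau]$} if every $\xi\in L^\infty(\cF_\tau)$ is of the form
$\xi=\xi'+J_\tau-J_\sigma$ with $\xi'\in L^\infty(\cF_\sigma)$ and a bounded $J\in\sG$.

\begin{Def}\label{de:D}
The set $\sD$ consists of all $G\in\sG$ with the following property. Whenever the
market is complete on $[\sigma,\tau]$, there is an $\cF_\sigma$-measurable random
variable $b$ such that
\begin{equation}\label{eq:D}
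  \max_{t\le\tau}G_t\;\le\;b\;\le\;G_T.
\end{equation}
\end{Def}

This set depends on $P$ only through its null sets. The market is trivially complete
on $[T,T]$, so every $G\in\sD$ satisfies
\[
  G_T=\max_{t\le T}G_t\ge0.
\]
If $G\neq0$, then $P[G_T>0]>0$, because a nonpositive local martingale starting at
zero vanishes. Hence $G$ is not a supermartingale under any $Q\in\sM$ and cannot be
bounded below. In this sense, the nonzero elements of $\sD$ are doubling strategies.

The converse part of the theorem uses two assumptions:
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item Almost surely, $R$ is not constant on any interval $[t,T]$ with $t<T$.
\item The space $L^1(P)$ is separable.
\end{enumerate}
They hold, for instance, in a Brownian model with nonvanishing volatility.

\begin{Thm}\label{th:main}
\begin{enumerate}
\item If $\sM^{ent}(P)=\emptyset$, then $\sL(P)\subseteq\sD$.
\item Under \textup{(A1)} and \textup{(A2)}, we have $\sD\ne\{0\}$, and there is a dense
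$G_\delta$ subset of $\sP$ all of whose elements $P'$ satisfy
\[
  \sM^{ent}(P')=\emptyset\qquad\text{and}\qquad\sL(P')=\sD.
\]
\end{enumerate}
\end{Thm}

The two extreme cases take a simple form.

\begin{Cor}\label{co:extreme}
Assume \textup{(A1)} and \textup{(A2)}, and let $P'$ belong to the set from
Theorem~\ref{th:main}\textup{(ii)}.
\begin{enumerate}
\item If the market is complete on $[0,T]$, then
\[
  \sL(P')=\{G\in\sG:\ G_T=\textstyle\max_tG_t\text{ and $G_T$ is deterministic}\}.
\]
\item If, under some $Q\in\sM$, there is an $\F$-Brownian motion orthogonal to $R$, then
\[
  \sL(P')=\{G\in\sG:\ G_T=\textstyle\max_tG_t\}.
\]
\end{enumerate}
\end{Cor}

In particular, the Black--Scholes measure can be changed by an arbitrarily small amount
in total variation so that each doubling strategy with constant profit is a limit
direction. One and the same measure works for all these strategies; only the sequences
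$p_n$ and $\eps_n$ vary.

\begin{Remark}
The following heuristics may explain the result. In a complete market, infinite entropy
means that there are events whose probability is extremely small compared with their
price. A very risk averse agent earns mainly by selling insurance against such events,
and moves to ever rarer ones as the risk aversion grows. Measured in units of the premium
received, the potential loss tends to infinity while its probability tends to zero. What
remains in the limit is a sure gain obtained with an unlimited credit line.
\end{Remark}

\begin{Lit}
The closest result is Proposition~\ref{pr:known}(ii). Xing~\cite{Xing.17} extends it to
utilities which are comparable to power functions. On the dual side, the convergence of
$q$-optimal measures to the minimal entropy measure is studied by Grandits and
Rheinl\"ander~\cite{GR.02} and by Mania and Tevzadze~\cite{MT.03}. All these works require
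an equivalent martingale measure of finite entropy. For a fixed utility function on the
real line, the optimal terminal wealth is infinite with positive probability when the dual
optimizer is only absolutely continuous; see Schachermayer~\cite{Sch.01} and
Acciaio~\cite{Acc.05}. Doubling strategies in continuous time go back to
Dudley~\cite{Dudley.77} and Harrison and Kreps~\cite{HK.79}. We know of no earlier
description of the limit directions for infinite entropy. In its form,
Theorem~\ref{th:main}(ii) resembles Doeblin's universal laws~\cite{Doeblin.40}, whose
normalized convolution powers accumulate at every infinitely divisible law.
\end{Lit}

\subsection{The Rate of Convergence}

In a complete market we can name the scale. Let $Z$ be the $P$-density process of the
martingale measure $Q$ and set
\begin{equation}\label{eq:a}
  a(p):=E^Q\big[(1-Z_T^{-\beta})^+\big]
       =\beta\int_0^\infty e^{-\beta x}\,Q[\log Z_T>x]\,dx.
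\end{equation}

\begin{Thm}\label{th:rate}
Let the market be complete on $[0,T]$ and let $H(Q|P)=\infty$. The following hold along
every sequence $p\to-\infty$.
\begin{enumerate}
\item We have $a(p)\to0$ and $(1-p)a(p)\to\infty$. The processes $\hG(p)/a(p)$ are tight,
and $\hG_T(p)/a(p)\to1$ in probability.
\item If the $Q$-martingales
\[
  M^x_t:=\frac{Q[\log Z_T>x\,|\,\cF_t]}{Q[\log Z_T>x]}
\]
converge ucp to a process $N$ as $x\to\infty$, then $\hG(p)/a(p)\to1-N$ in $\sG$.
\end{enumerate}
\end{Thm}

In (ii), the agent sells short the density process obtained by conditioning $Q$ on very
large values of $Z_T$. Some hypothesis is needed for convergence, as
Corollary~\ref{co:extreme}(i) shows. The next result does not require completeness.

\begin{Thm}\label{th:prescribed}
Let $G\in\sG$ satisfy $G\le G_T=1$ and let $\alpha\in(0,1)$. There exists $P'\in\sP$ such
that
\[
  (1-p)^\alpha\,\hG(p,P')\to G\quad\text{in $\sG$ as }p\to-\infty.
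\]
\end{Thm}

For a general element of $\sD$ with random terminal value, we obtain convergence only along
a sequence of exponents. We end with the example announced in the introduction.

\begin{Prop}\label{pr:example}
Let $\F$ be generated by a Brownian motion $W$, let $\nu>0$, and consider
\[
  dR_t=\nu\,dt+\sqrt{V_t}\,dW_t,\qquad
  dV_t=(2+2\nu)\,dt+2\sqrt{V_t}\,dW_t,\qquad V_0>0.
\]
This market is complete, satisfies~\eqref{eq:standing}, and has $\sM^{ent}(P)=\emptyset$.
As $p\to-\infty$,
\[
  \sqrt{1-p}\;\hpi(p)\sint R\to\vartheta\sint R\ \text{ in }\sG,\qquad
  \vartheta_t:=\frac{\nu}{V_t}\exp\Big(-\frac{V_t}{2(T-t)}\Big).
\]
The strategy $\vartheta$ earns the sure profit $\frac\nu2\Ei\big(\frac{V_0}{2T}\big)$, where
$\Ei(x):=\int_x^\infty y^{-1}e^{-y}\,dy$.
\end{Prop}

\begin{Lit}
For fixed $p$, models with constant drift and square-root variance can be solved in closed
form; see Boguslavskaya and Muravey~\cite{BM.16}. Our computation uses Yor's absolute
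continuity relation between Bessel processes~\cite{Yor.80}. Limits of the type appearing in
Theorem~\ref{th:rate}(ii) are familiar from the theory of
penalization~\cite{RoynetteYor.09}. The proof of Theorem~\ref{th:prescribed} rests on Doob's
maximal identity, for which we refer to Nikeghbali and Yor~\cite{NY.06}.
\end{Lit}

\section{Tools and Ideas for the Proofs}\label{se:tools}

\subsection{Opportunity Process and Duality}

Fix $p<0$ and write $\hX=\hX(p)$. The opportunity process of~\cite{Nutz.10} and the dual
optimizer are
\[
  L_t=E\big[(\hX_T/\hX_t)^p\big|\cF_t\big],\qquad \hY=L\hX^{p-1}.
\]
We use the following known facts; see~\cite{Nutz.10} and~\cite[Section~4]{Nutz.12}.

\begin{Lemma}\label{le:dual}
We have $0<L\le1$ and $L_T=1$. The processes $\hY$ and $\hY R$ are local martingales. In
particular, $\hY X$ is a supermartingale and $E[\hX_T^{p-1}X_T]\le L_0$ for all $X\in\sX$.
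\end{Lemma}

Conversely, optimality can be verified by the usual first order condition.

\begin{Lemma}\label{le:verif}
Let $P'\in\sP$ and $Q\in\sM$. If $X\in\sX$ is a $Q$-martingale with
$X_T^{p-1}\propto dQ/dP'$, then $X$ is optimal under $P'$.
\end{Lemma}

\begin{proof}
Let $X_T^{p-1}=c\,dQ/dP'$, so that $E^{P'}[X_T^p]=c$. For $\tX\in\sX$, convexity gives
$E^{P'}[\tX_T^p]\ge c+pc\,E^Q[\tX_T-X_T]\ge c$, as $\tX$ is a $Q$-supermartingale.
\end{proof}

\subsection{Plan of the Proofs}

Since $L\le1$, the process $-\beta\log\hY$ dominates $\log\hX$, with equality at $T$. On a
scale $\eps$ much larger than $\beta$, it is asymptotically increasing, because a positive
supermartingale is unlikely to grow by a large factor. It is also asymptotically constant
where the market is complete, because the relative increments of $\hY$ do not depend on $p$
there. These observations lead to~\eqref{eq:D}.

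For the converse we read Lemma~\ref{le:verif} backwards. If $F\in\sG$ is bounded, $Q\in\sM$
and $\beta$ is small, then $1+\beta F$ is optimal under a measure close to the one
proportional to $e^{F_T}dQ$. We want $F$ to be roughly $KG$ for a large $K$, and we want
that measure to be close to a given one. So the density of $Q$ has to cancel the factor
$e^{F_T}$ on most of $\Omega$. We achieve this by letting the density drop, through bets on
unhedgeable noise which are lost with high probability; these are versions of the suicide
strategies of Harrison and Pliska~\cite{HP.81}. Condition~\eqref{eq:D} ensures that such noise
is available whenever a drop is needed. This deals with one $G$ and one $p$ at a time, and
Baire's theorem yields a single measure for all $G$.

\section{Auxiliary Results}\label{se:aux}

\subsection{Intervals of Completeness}

Fix $Q\in\sM$. A local $Q$-martingale $N$ is called \emph{orthogonal} if $\br{N,R^i}=0$ for
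all $i$.

\begin{Lemma}\label{le:complete}
The market is complete on $[\sigma,\tau]$ if and only if every orthogonal local
$Q$-martingale is constant on $[\sigma,\tau]$.
\end{Lemma}

\begin{proof}
Assume completeness and let $N$ be orthogonal. By localization we may take $N$ bounded.
Write $\xi:=N_\tau-N_\sigma$ as $\xi'+J_\tau-J_\sigma$. Both $\xi'$ and $J_\tau-J_\sigma$ are
orthogonal to $\xi$ in $L^2(Q)$. Hence $\xi=0$, and the martingale $N^\tau-N^\sigma$ vanishes.

Conversely, let $\xi\in L^\infty(\cF_\tau)$. The martingale $M_t:=E^Q[\xi|\cF_t]$ has a
Kunita--Watanabe decomposition $M=M_0+G+N$ with $G\in\sG$ and $N$ orthogonal. Then
$J:=G^\tau-G^\sigma=M^\tau-M^\sigma$ is bounded and $\xi=M_\sigma+J_\tau-J_\sigma$.
\end{proof}

A single martingale suffices to detect incompleteness. Let $\bT$ be the set of rational
multiples of $T$ in $[0,T)$. For $r\in\bT$ and a continuous adapted process $N$, define the
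stopping time
\[
  \tau_r(N):=\inf\{t>r:\ N_t\ne N_r\}\wedge T.
\]

\begin{Lemma}\label{le:U}
\begin{enumerate}
\item There is an orthogonal $Q$-martingale $U$ with $|U|\le1$ such that the market is
complete on $[r,\tau_r(U)]$ for all $r\in\bT$.
\item Under \textup{(A1)}, there is $\bar R\in\sG$ which is a.s.\ not constant on any interval
$[t,T]$ with $t<T$. Moreover, there is $G\in\sG$ with $G\le G_T=1$, and hence $\sD\ne\{0\}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Among the orthogonal martingales $N$ with $|N|\le1$, choose a sequence $(N^k)$ such that
$\inf_k\tau_r(N^k)=\essinf_N\tau_r(N)$ for all $r\in\bT$. Let $\theta_k$ be independent and
uniform on $[0,2^{-k}]$, defined on an auxiliary space. For fixed $\omega$ and $r,s\in\bT$, the
sum $\sum_k\theta_k(N^k_s-N^k_r)(\omega)$ is nonzero for almost all $\theta$, unless all the
increments vanish. By Fubini's theorem we can thus fix $\theta$ such that the orthogonal
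martingale $U:=\sum_k\theta_kN^k$ has the following property almost surely: for $r,s\in\bT$, the
equality $U_s=U_r$ implies $N^k_s=N^k_r$ for all $k$. By continuity,
$\tau_r(U)\le\inf_k\tau_r(N^k)$. After localizing and scaling, we see that every orthogonal local
martingale is constant on $[r,\tau_r(U)]$, and Lemma~\ref{le:complete} applies.

(ii) The same Fubini argument gives a suitable $\bar R=\sum_i\theta_iR^i$. Then
$\br{\bar R}_T>\br{\bar R}_t$ a.s.\ for each $t<T$. We can therefore choose inductively
$s_k\uparrow T$ and constants $c_k$ such that
\[
  Q\big[c_k^2\big(\br{\bar R}_{s_{k+1}}-\br{\bar R}_{s_k}\big)<1\big]\le2^{-k}.
\]
By the Borel--Cantelli lemma, the local martingale $(\sum_kc_k1_{(s_k,s_{k+1}]})\sint\bar R$ on
$[0,T)$ has unbounded quadratic variation, so it hits $1$ before $T$. Stopping there yields $G$,
which satisfies~\eqref{eq:D} with $b=1$.
\end{proof}

\subsection{Dependence on the Measure}

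The next lemma is a special case of known stability results; see Kardaras and
\v{Z}itkovi\'c~\cite{KZ.11} for terminal wealth and Kardaras~\cite{Kardaras.13} for the passage to
processes. We include a short proof.

\begin{Lemma}\label{le:stability}
For fixed $p<0$, the map $P'\mapsto\hG(p,P')$ is continuous from $\sP$ to $\sG$.
\end{Lemma}

\begin{proof}
It suffices to consider $P_n\to P$. Let $X^n$ and $X$ be optimal under $P_n$ and $P$, and let
$\ell_n:=E^{P_n}[(X^n_T)^p]$ and $\ell:=E[X_T^p]$. For $\eta\in(0,1)$, the function
$f(x):=(\eta+(1-\eta)x)^p$ is bounded and satisfies $f(x)\le(1-\eta)^px^p$. As
$\ell_n\le E^{P_n}[f(X_T)]$, we get
\[
  \limsup_nE[f(X^n_T)]\le(1-\eta)^p\limsup_n\ell_n\le(1-\eta)^{2p}\ell.
\]
Thus there are $\eta_n\to0$ such that $\tX^n:=\eta_n+(1-\eta_n)X^n\in\sX$ satisfies
$E[(\tX^n_T)^p]\to\ell$. By Lemma~\ref{le:dual},
\[
  E\big[(\tX^n_T)^p-X_T^p-pX_T^{p-1}(\tX^n_T-X_T)\big]\le E[(\tX_T^n)^p]-\ell\to0.
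\]
Strict convexity yields $\tX^n_T\to X_T$, and hence $X^n_T\to X_T$, in probability.

Under $d\bar P:=\ell^{-1}X_T^p\,dP$, the ratio $\xi^n:=X^n/X$ is a positive supermartingale
starting at $1$, again by Lemma~\ref{le:dual}. For every stopping time $\tau\le T$,
\[
  E^{\bar P}|\xi^n_\tau-1|\le2E^{\bar P}[(1-\xi^n_\tau)^+]\le2E^{\bar P}[(1-\xi^n_T)^+]\to0.
\]
It follows that $X^n\to X$ ucp. Lemma~\ref{le:ucp}(iii) now gives
$(1/X^n)\sint X^n\to(1/X)\sint X$.
\end{proof}

\begin{Lemma}\label{le:baire}
The space $\sP$ is completely metrizable. The measures of the form $dP_0\propto e^{J_T}dQ$, with
$Q\in\sM$ and a bounded $J\in\sG$, are dense in $\sP$.
\end{Lemma}

\begin{proof}
On the closed set of probability densities in $L^1(P)$, the map
$f\mapsto P[f=0]=\inf_kE[e^{-kf}]$ is upper semicontinuous. Its zero set $\sP$ is therefore a
$G_\delta$ set, which proves the first claim.

Let $P'\in\sP$, $Q_0\in\sM$ and $P_1:=(1-\eta)P'+\eta Q_0$ with $\eta>0$ small. Then
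$dQ_0/dP_1\le1/\eta$, so $\sM^{ent}(P_1)\neq\emptyset$. By Proposition~\ref{pr:known}(ii),
$dP_1\propto e^{F_T}dQ$ for some $Q\in\sM$ and a $Q$-martingale $F\in\sG$. The positive
$Q$-submartingale $e^F$ is of class~(D). If $\tau_k:=\inf\{t:|F_t|\ge k\}\wedge T$, we conclude that
$e^{F_{\tau_k}}\to e^{F_T}$ in $L^1(Q)$, and we can take $J=F^{\tau_k}$ with $k$ large.
\end{proof}

\section{The Limit Directions}\label{se:directions}

\subsection{Necessity}

We first exclude scales of order $\beta$ or smaller.

\begin{Lemma}\label{le:scale}
Suppose that $p_n\to-\infty$ and that $\hY_T(p_n)$ converges in probability to a finite, strictly
positive random variable. Then $\sM^{ent}(P)\ne\emptyset$.
\end{Lemma}

\begin{proof}
Let $y_n:=L_0(p_n)$, so that $E[\hY_T(p_n)]\le y_n\le1$. By Fatou's lemma we may assume that
$y_n\to y>0$. Then $\zeta_n:=\hY_T(p_n)/y_n$ converges in probability to some $\zeta>0$. Since
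$(p-1)(1-\beta)=p$, we have
\begin{equation}\label{eq:zeta}
  E[\zeta_n]\le1,\qquad E[\zeta_n^{1-\beta_n}]=y_n^{\beta_n}.
\end{equation}
The function $\phi_\beta(z):=z(1-z^{-\beta})/\beta$ satisfies $\phi_\beta(z)\ge z-1\ge-1$,
and~\eqref{eq:zeta} gives
\begin{equation}\label{eq:phi}
  E[\phi_{\beta_n}(\zeta_n)]\le(1-y_n^{\beta_n})/\beta_n\le-\log y_n.
\end{equation}
As $\phi_\beta(z)/z$ increases in $z$ and tends to $\log z$ for $\beta\to0$, it follows that
\[
  \limsup_nE[\zeta_n1_{\{\zeta_n>k\}}]\le\frac{1-\log y}{\log k},\qquad k>1.
\]
Hence $\zeta_n\to\zeta$ in $L^1(P)$. Jensen's inequality and~\eqref{eq:zeta} show that
$E[\zeta_n]\ge y_n^{\beta_n/(1-\beta_n)}\to1$, so $dQ:=\zeta\,dP$ defines $Q\in\sP$.

Let $J\in\sG$ be bounded. For small $\eta>0$, Lemma~\ref{le:dual} gives
$E[\zeta_n(1\pm\eta J_T)]\le1$, and in the limit $E^Q[J_T]=0$. Thus $Q\in\sM$. Finally,
$H(Q|P)\le-\log y$ by~\eqref{eq:phi} and Fatou's lemma.
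\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}\textup{(i)}]
Let $G^n:=\hG(p_n)/\eps_n\to G$. As $0\in\sD$, we may assume $G\ne0$, and then $\eps_n\to0$ by
Proposition~\ref{pr:known}(i). Using Lemma~\ref{le:ucp}(i),
\[
  \Lambda^n:=\eps_n^{-1}\log\hX(p_n)=G^n-\tfrac12\eps_n\br{G^n}\to G\quad\text{ucp}.
\]
Put $Y^n:=\hY(p_n)$ and $K_n:=\eps_n/\beta_n$, so that $Y^n_T=\exp(-K_n\Lambda^n_T)$. If a
subsequence of $(K_n)$ had a finite limit, Lemma~\ref{le:scale} would contradict
$\sM^{ent}(P)=\emptyset$. Therefore $K_n\to\infty$. Define
\[
  A^n:=-K_n^{-1}\log Y^n=\Lambda^n-K_n^{-1}\log L(p_n).
\]
By Lemma~\ref{le:dual}, $A^n\ge\Lambda^n$ and $A^n_T=\Lambda^n_T$.

Let the market be complete on $[\sigma,\tau]$ and let $Z$ be the density process of some
$Q\in\sM$. Both $Y^n/Z$ and $RY^n/Z$ are local $Q$-martingales. Thus $Y^n/Z$ is orthogonal, and it is
constant on $[\sigma,\tau]$ by Lemma~\ref{le:complete}. Consequently,
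\[
  A^n_\tau-A^n_\sigma=-K_n^{-1}\log(Z_\tau/Z_\sigma)\to0.
\]
The supermartingale property of $Y^n$ gives
\[
  E\big[(A^n_\sigma-A^n_T)^+\big]=K_n^{-1}E\big[\log^+(Y^n_T/Y^n_\sigma)\big]\le K_n^{-1}\to0.
\]
Along a subsequence for which all these convergences are almost sure, we obtain
\[
  G_\tau\le\liminf_nA^n_\tau=\liminf_nA^n_\sigma\le\lim_nA^n_T=G_T.
\]
So there is an $\cF_\sigma$-measurable random variable between $G_\tau$ and $G_T$.

It remains to replace $G_\tau$ by the running maximum. Taking $\sigma=\tau\in\bT$ shows that
$G_T=\max_tG_t$. For general $[\sigma,\tau]$ and $r\in\bT$, Lemma~\ref{le:complete} shows that the
market is complete on $[\sigma,(r\vee\sigma)\wedge\tau]$. Hence there are $\cF_\sigma$-measurable
$b_r$ with $G_{(r\vee\sigma)\wedge\tau}\le b_r\le G_T$, and
$b:=(\max_{t\le\sigma}G_t)\vee\sup_rb_r$ satisfies~\eqref{eq:D}.
\end{proof}

\subsection{Construction of Martingale Measures}

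In this subsection we fix $Q\in\sM$, a process $G\in\sD$, and the martingale $U$ of
Lemma~\ref{le:U}. The first step turns the variables $b$ of Definition~\ref{de:D} into one
continuous process.

\begin{Lemma}\label{le:B}
For each $\delta>0$ there is a continuous adapted process $B\ge0$ such that
\begin{enumerate}
\item a.s., $G_t\le B_r$ whenever $r\in\bT$, $t\geq r$ and $U$ is constant on $[r,t]$;
\item $Q[\max_tB_t>G_T+\delta]<\delta$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For $k>0$, consider the conditional certainty equivalent
\[
  B_t:=-\frac1k\log E^Q\big[e^{-kG_T}\big|\cF_t\big].
\]
It is continuous, and nonnegative as $G_T\ge0$. For $r\in\bT$, the market is complete on
$[r,\tau_r(U)]$. The corresponding $b$ in~\eqref{eq:D} is $\cF_r$-measurable and at most $G_T$, so
$b\le B_r$. This proves (i) for any $k$.

Let $x\ge0$ and $C:=\{\max_tB_t\ge x+\delta/2\}$. Optional sampling at the first time when
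$B\ge x+\delta/2$ gives $E^Q[e^{-kG_T}1_C]\le e^{-k(x+\delta/2)}$, whence
\[
  Q\big[\textstyle\max_tB_t\ge x+\delta/2,\ G_T\le x\big]\le e^{-k\delta/2}.
\]
Choose an integer $m$ with $Q[G_T>m\delta/2]<\delta/2$. If $G_T\le m\delta/2$ and
$\max_tB_t>G_T+\delta$, the displayed event occurs for some $x\in\{0,\delta/2,\dots,m\delta/2\}$.
The probability in (ii) is thus less than $\delta/2+(m+1)e^{-k\delta/2}$, and we take $k$ large.
\end{proof}

The following construction is the core of the proof.

\begin{Prop}\label{pr:key}
Assume \textup{(A1)} and let $\eta>0$. There exist a bounded $\tG\in\sG$, a constant $c$, an event
$\Omega_*$ with $Q[\Omega_*]>1-\eta$, and measures $Q^K\in\sM$ for $K>0$, such that
\[
  \Phi^K:=e^{K(\tG_T-c)}\,\frac{dQ^K}{dQ}
\]
satisfies $\Phi^K\le1$ a.s.\ for all large $K$, and
\[
  \Phi^K=1,\qquad\|\tG-G\|\le\eta\qquad\text{on }\Omega_*.
\]
\end{Prop}

\begin{proof}
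Fix $\delta\in(0,1/25)$ with $2\delta+5\sqrt\delta<\eta$ and take $B$ from Lemma~\ref{le:B}.

\emph{Step 1: An increasing sequence of levels.} For $n\ge2$, let $t_j:=jT/n$ and
$I_j:=[t_{j-1},t_j]$. Let $\Omega_1$ be the event that $\max_tB_t\le G_T+\delta$ and that the
oscillations of $B$ and of $G$ on each $I_j$ are less than $\delta$. By continuity we can fix $n$ with
$Q[\Omega_1]>1-2\delta$. Let $C_j:=\{U\text{ is not constant on }I_j\}$. Define
$c:=A_0:=B_0+3\delta$ and, for $1\le j\le n-1$,
\[
  \Delta_j:=(B_{t_{j-1}}+3\delta-A_{j-1})^+,\qquad A_j:=A_{j-1}+\Delta_j1_{C_j}.
\]
Note that $\Delta_j$ is $\cF_{t_{j-1}}$-measurable and $A_j$ is $\cF_{t_j}$-measurable. With
$g:=A_{n-1}-G_{t_{n-1}}$, we claim that on $\Omega_1$,
\begin{equation}\label{eq:levels}
  G<A_j-\delta\ \text{ on }I_{j+1}\ \text{ for }0\le j\le n-1,\qquad\text{and}\qquad g\le5\delta.
\end{equation}
Given $j$, let $i$ be the largest index in $\{1,\dots,j\}$ for which $C_i$ occurs, and $i:=0$ if there
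is none. Then $U$ is constant on $[t_i,t_j]$, so $G_{t_j}\le B_{t_i}$. For $i=0$ we have
$B_{t_i}=A_0-3\delta$, and otherwise $B_{t_i}<B_{t_{i-1}}+\delta\le A_i-2\delta$. In both cases
$G_{t_j}<A_j-2\delta$, which gives the first claim. The second follows from
$A_{n-1}\le\max_tB_t+3\delta\le G_T+4\delta$ and $G_{t_{n-1}}>G_T-\delta$.

\emph{Step 2: The measures.} Let $\lambda>0$ be a constant, to be chosen large. For $1\le j\le n-1$,
let $N^j$ be the process $1+\lambda(U^{t_j}-U^{t_{j-1}})$, stopped when it hits zero. Then
$0\le N^j\le1+2\lambda$. We call the index $j$ \emph{good} if
\[
  N^j_{t_j}=1-1_{C_j}.
\]
This always holds outside $C_j$. On $C_j$, the continuous martingale $U$ a.s.\ takes a value below
$U_{t_{j-1}}$ during $I_j$. Hence the probability that $j$ is good tends to one as $\lambda\to\infty$.

Let $\sigma$ be the first $t\in(0,t_{n-1}]$ at which one of the following happens, where $j$ is
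determined by $t\in(t_{j-1},t_j]$:
\[
  G_t\ge A_{j-1}-\delta;\qquad|G_t|\ge\lambda;\qquad t=t_j\text{ and $j$ is not good}.
\]
Set $\sigma:=\infty$ if there is no such $t$. Since $G$ is continuous, $(A_j)$ is nondecreasing and
$G_0<A_0-\delta$, this is a well defined, strictly positive stopping time, and
\begin{equation}\label{eq:atsigma}
  G_\sigma\le A_{j-1}-\delta\quad\text{on }\{t_{j-1}<\sigma\le t_j\}.
\end{equation}
By~\eqref{eq:levels}, $Q[\Omega_1\cap\{\sigma<\infty\}]\to0$ as $\lambda\to\infty$. For $K>0$, put
\[
  Z^K_t:=\prod_{j=1}^{n-1}\Big(1+\big(1-e^{-K\Delta_j}\big)\big(N^j_{t\wedge\sigma}-1\big)\Big).
\]
The $j$th factor takes values in $(0,1+2\lambda]$, moves only on $I_j$, and equals one plus a
stochastic integral with respect to $U$. Therefore $Z^K$ is a bounded, strictly positive, orthogonal
$Q$-martingale with $Z^K_0=1$, and $dQ^K:=Z^K_T\,dQ$ defines $Q^K\in\sM$. If $t_j<\sigma$, then $j$ is
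good and the terminal value of the $j$th factor is
\begin{equation}\label{eq:factor}
  e^{-K(A_j-A_{j-1})}.
\end{equation}

\emph{Step 3: The gains process.} On the event $\{\sigma=\infty\}\in\cF_{t_{n-1}}$ we have $g>\delta$.
We close this gap by a small bet during $I_n$. Let $\bar R$ be as in Lemma~\ref{le:U}(ii). On
$\{\sigma=\infty\}$, let $D$ be the process $\lambda(\bar R-\bar R^{t_{n-1}})$, stopped when it leaves
the interval $(-\sqrt\delta,\,g\wedge5\delta)$. On $\{\sigma<\infty\}$, let $D:=0$. Then $D\in\sG$ and
$|D|\le\sqrt\delta$. Define the bounded gains process
\[
  \tG:=G^{\sigma\wedge t_{n-1}}+D
\]
and the event $\Omega_*:=\Omega_1\cap\{\sigma=\infty\}\cap\{D_T=g\}$.

From $E^Q[D_T]=0$ and $D_T\le5\delta$ we get $Q[D_T=-\sqrt\delta]\le5\sqrt\delta$. As $\bar R$ is not
constant on $I_n$, the probability that $\sigma=\infty$ and $D$ reaches neither endpoint tends to zero
as $\lambda\to\infty$. Recalling that $g\le5\delta$ on $\Omega_1$, we obtain
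\[
  \liminf_{\lambda\to\infty}Q[\Omega_*]\ge1-2\delta-5\sqrt\delta>1-\eta.
\]
We now fix $\lambda$ with $Q[\Omega_*]>1-\eta$. On $\Omega_*$ we have
$\|\tG-G\|\le\delta+\sqrt\delta\le\eta$. None of these choices depends on $K$.

\emph{Step 4: The bound for $\Phi^K$.} On $\{t_{j-1}<\sigma\le t_j\}$, the factors of $Z^K_T$ with
index less than $j$ are given by~\eqref{eq:factor}, the $j$th is at most $1+2\lambda$, and the others
equal one. Since $\tG_T=G_\sigma$ there, \eqref{eq:atsigma} yields
\[
  \Phi^K\le e^{K(A_{j-1}-\delta-A_0)}\,e^{-K(A_{j-1}-A_0)}(1+2\lambda)=(1+2\lambda)e^{-K\delta},
\]
which is at most one for large $K$. On $\{\sigma=\infty\}$ we have $Z^K_T=e^{-K(A_{n-1}-A_0)}$, and thus
$\Phi^K=e^{K(D_T-g)}\le1$, with equality on $\Omega_*$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}(ii) and Corollary~\ref{co:extreme}}

For $G\in\sD$ and $m\ge1$, let $\sO(G,m)$ be the set of all $P'\in\sP$ for which there exist $p<-m$ and
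$K>m$ with
\[
  \dist\Big(\frac{\hG(p,P')}{K\beta},\,G\Big)<\frac1m.
\]

\begin{Lemma}\label{le:opendense}
Under \textup{(A1)}, the set $\sO(G,m)$ is open and dense in $\sP$.
\end{Lemma}

\begin{proof}
It is a union of open sets by Lemma~\ref{le:stability}. By Lemma~\ref{le:baire}, it remains to
approximate a measure $dP_0\propto e^{J_T}dQ$ with $Q\in\sM$ and a bounded $J\in\sG$. Let $\eps>0$. We
apply Proposition~\ref{pr:key} to $Q$ and $G$, with $\eta$ so small that $\dist(\tG,G)<1/m$ and
$P_0[\Omega_*^c]<\eps$. Fix $K>m$ so large that $\Phi^K\le1$ and that the bounded process $F:=K\tG+J$
satisfies $\dist(F/K,G)<1/m$. Define $P_1\in\sP$ by
\[
  dP_1\propto e^{F_T}\,dQ^K\propto\Phi^K\,dP_0.
\]
As $1_{\Omega_*}\le\Phi^K\le1$, the distance between $P_1$ and $P_0$ is at most
$2(1-E^{P_0}[\Phi^K])<2\eps$.

For $-p$ large we have $1+\beta F\geq1/2$, and we define $P^{(p)}\in\sP$ by
\[
  dP^{(p)}\propto(1+\beta F_T)^{1/\beta}\,dQ^K.
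\]
Then $P^{(p)}\to P_1$ as $p\to-\infty$. The process $1+\beta F$ is a bounded $Q^K$-martingale and
$p-1=-1/\beta$. By Lemma~\ref{le:verif} it is the optimal wealth process for the exponent $p$ under
$P^{(p)}$. Hence
\[
  \frac{\hG(p,P^{(p)})}{K\beta}=\frac1K\Big(\frac1{1+\beta F}\sint F\Big)\to\frac FK,\qquad p\to-\infty.
\]
So for $-p$ large, $P^{(p)}$ lies in $\sO(G,m)$ and within $2\eps$ of $P_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}\textup{(ii)}]
We have $\sD\ne\{0\}$ by Lemma~\ref{le:U}(ii). By (A2), the space of $C[0,T]$-valued random variables
is separable for convergence in probability, so $\sD$ contains a dense sequence $(G^i)$. By
Lemmas~\ref{le:baire} and~\ref{le:opendense} and Baire's theorem, $\bigcap_{i,m}\sO(G^i,m)$ is a dense
$G_\delta$ subset of $\sP$.

Let $P'$ be in this set and $G\in\sD$. For each $m$, pick $i$ with $\dist(G^i,G)<1/m$ and use that
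$P'\in\sO(G^i,m)$. This gives $p_m\to-\infty$ and $K_m\to\infty$ such that
\begin{equation}\label{eq:final}
  \frac{\hG(p_m,P')}{K_m\beta_m}\to G.
\end{equation}
Thus $\sD\subseteq\sL(P')$. If $\sM^{ent}(P')$ were nonempty, the left hand side of~\eqref{eq:final}
would tend to zero by Proposition~\ref{pr:known}(ii), which is impossible for $G\ne0$. So
$\sM^{ent}(P')=\emptyset$, and part~(i) of the theorem, applied to $P'$, yields $\sL(P')\subseteq\sD$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:extreme}]
In case (i), condition~\eqref{eq:D} for $[0,T]$ says that $\max_tG_t=G_T=b$ for a constant $b$, and this
constant then serves for every interval. In case (ii), Lemma~\ref{le:complete} shows that the market is
complete on $[\sigma,\tau]$ only if $\sigma=\tau$ a.s. If $G$ ends at its maximum, we can then take
$b=\max_{t\le\sigma}G_t$.
\end{proof}

\section{The Rate of Convergence}\label{se:rates}

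We prove Theorem~\ref{th:rate} under a hypothesis weaker than completeness, which is needed for
Theorem~\ref{th:prescribed}. Let $Q\in\sM$ have density process $Z$, let $H(Q|P)=\infty$, and assume that
\begin{equation}\label{eq:replicable}
  E^Q[f(Z_T)|\cF_\cdot]-E^Q[f(Z_T)]\in\sG\quad\text{for all bounded Borel functions }f.
\end{equation}
By Doob's inequality and Lemma~\ref{le:ucp}(ii), this extends to all $Q$-integrable $f(Z_T)$. With
$a=a(p)$ from~\eqref{eq:a}, we introduce the nonnegative $Q$-martingales
\[
  N_t(p):=a^{-1}E^Q\big[(1-Z_T^{-\beta})^+\big|\cF_t\big],\qquad
  e_t(p):=E^Q\big[(Z_T^{-\beta}-1)^+\big|\cF_t\big].
\]
We have $N_0(p)=1$. Since $(z^\beta-1)^+\le\beta z$ and $E^Q[1/Z_T]=1$,
\begin{equation}\label{eq:e}
  e_0(p)\le\beta.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:rate} under~\eqref{eq:replicable}]
(i) Bounded convergence gives $a\to0$. As $\beta\downarrow0$, the variables $(1-Z_T^{-\beta})^+/\beta$
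increase to $\log^+Z_T$, whose $Q$-expectation is infinite. So $a/\beta\to\infty$. By~\eqref{eq:e} and
Doob's inequality, $e(p)/a\to0$ ucp and the processes $N(p)$ are tight.

By~\eqref{eq:replicable} and Lemma~\ref{le:verif}, the optimal wealth is
$\hX_t=E^Q[Z_T^{-\beta}|\cF_t]/E^Q[Z_T^{-\beta}]$. Therefore
\[
  F(p):=\frac{\hX(p)-1}{a}=\frac{1-N(p)+(e(p)-e_0(p))/a}{1-a+e_0(p)}.
\]
It follows that the processes $F(p)$ are tight, that $F(p)-(1-N(p))\to0$ ucp, and that $\hX(p)\to1$ ucp.
Since $\hG(p)/a=(1/\hX(p))\sint F(p)$, Lemma~\ref{le:ucp}(iii) yields
\begin{equation}\label{eq:expansion}
  \hG(p)/a(p)-\big(1-N(p)\big)\to0\quad\text{ucp}.
\end{equation}
This proves (i), because $0\le N_T(p)\le(\beta/a)\log^+Z_T\to0$.

(ii) The limit $N$ is a nonnegative local $Q$-martingale with $N_0=1$. Let
$\tau_k:=\inf\{t:N_t\ge k\}\wedge T$. By Lemma~\ref{le:scheffe}, $M^x_{\tau_k}\to N_{\tau_k}$ in $L^1(Q)$.
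Fubini's theorem gives
\[
  N_{\tau_k}(p)=\int_0^\infty M^x_{\tau_k}\,w_p(x)\,dx,\qquad
  w_p(x):=\frac\beta a\,e^{-\beta x}\,Q[\log Z_T>x].
\]
Each $w_p$ is a probability density, and $w_p\le\beta/a\to0$. Hence $N_{\tau_k}(p)\to N_{\tau_k}$ in
$L^1(Q)$. Lemma~\ref{le:scheffe} shows that $N(p)\to N$ ucp, and~\eqref{eq:expansion} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:prescribed}]
Fix $Q\in\sM$. The process $N:=1-G$ is a nonnegative local $Q$-martingale with $N_0=1$ and $N_T=0$. Let
$\bar N:=\max_tN_t$ and $\tau_y:=\inf\{t:N_t\ge y\}\wedge T$ for $y\ge1$. The bounded martingale
$N^{\tau_y}$ ends at $y1_{\{\bar N\ge y\}}$, so
\begin{equation}\label{eq:doob}
  Q[\bar N\ge y\,|\,\cF_t]=N_{t\wedge\tau_y}/y.
\end{equation}
In particular $Q[\bar N\ge y]=1/y$. Define $P'\in\sP$ by
\[
  dP'\propto\exp\big(-\kappa\bar N^{1/\alpha}\big)\,dQ,\qquad\kappa:=\Gamma(1-\alpha)^{-1/\alpha}.
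\]
Then $Z_T:=dQ/dP'$ satisfies $\log Z_T=\kappa\bar N^{1/\alpha}-c$ for a constant $c>0$.
Property~\eqref{eq:replicable} follows from~\eqref{eq:doob} by a monotone class argument and
Lemma~\ref{le:ucp}(ii). For large $x$ and $y(x):=((x+c)/\kappa)^\alpha$, we have
\[
  Q[\log Z_T>x]=1/y(x)\sim\kappa^\alpha x^{-\alpha},\qquad M^x=N^{\tau_{y(x)}}.
\]
Thus $H(Q|P')=\infty$ and $M^x\to N$ ucp. Moreover,~\eqref{eq:a} gives
$a(p)\sim\kappa^\alpha\Gamma(1-\alpha)\beta^\alpha=\beta^\alpha$. The preceding proof, applied to $P'$,
shows that $\hG(p,P')/\beta^\alpha\to1-N=G$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:example}]
We use two facts about squared Bessel processes; see~\cite{Yor.80} and~\cite[Chapter~XI]{RY.99}. First, if
$V$ has dimension $2$ and $\mu\ge0$, then $V>0$ and
\[
  \Xi^\mu_t:=\Big(\frac{V_t}{V_0}\Big)^{\mu/2}\exp\Big(-\frac{\mu^2}2\int_0^t\frac{ds}{V_s}\Big)
\]
is a martingale, namely the density process of the law under which $V$ has dimension $2+2\mu$. Second, in
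dimension $2+2\mu$, the variable $V_s/(2s)$ is gamma distributed with random shape $1+\mu+\Pi$, where $\Pi$
is Poisson with mean $V_0/(2s)$.

The processes $V$ and $W$ generate the same filtration. By the first fact, $Z:=1/\Xi^\nu$ is the density
process of a measure $Q\sim P$ under which $V$ has dimension $2$. Since $dV=2\,dt+2\,dR$, we have $Q\in\sM$.
The $Q$-Brownian motion $V^{-1/2}\sint R$ also generates $\F$, so the market is complete.

Put $\mu:=\nu\sqrt\beta$ and $\gamma:=(\mu-\nu\beta)/2$, so that $0<\gamma<\mu$ and
$\gamma\sim\nu\sqrt\beta/2$. Then $Z^{-\beta}=\Xi^\mu\,(V/V_0)^{-\gamma}$. With $x_t:=V_t/(2(T-t))$, the two
facts and the Markov property give, for $t<T$,
\[
  E^Q[Z_T^{-\beta}|\cF_t]=Z_t^{-\beta}u_\beta(x_t),\qquad
  u_\beta(x):=x^\gamma\sum_{k\ge0}e^{-x}\frac{x^k}{k!}\,
  \frac{\Gamma(1+k+\mu-\gamma)}{\Gamma(1+k+\mu)}.
\]
Let $\psi:=\Gamma'/\Gamma$. For $\mu\le1$, the ratio of gamma functions equals $e^{-\gamma\psi(s)}$ for some
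$s\in[1+k,1+k+\mu]$, and $-1\le\psi(s)\le\log(2+k)$. By dominated convergence,
\[
  \lim_{\beta\to0}\frac{1-u_\beta(x)}{\gamma}
  =\sum_{k\ge0}e^{-x}\frac{x^k}{k!}\,\psi(1+k)-\log x=\Ei(x).
\]
For the last equality, note that both sides have derivative $-e^{-x}/x$, as
$\psi(2+k)-\psi(1+k)=1/(1+k)$, and that both equal $\psi(1)-\log x+o(1)$ as $x\to0$. Since $\beta/\gamma\to0$,
we conclude that along any sequence $p\to-\infty$, almost surely and for all $t\in[0,T]$,
\begin{equation}\label{eq:bessel}
  \frac{a(p)N_t(p)-e_t(p)}{\gamma}=\frac{1-E^Q[Z_T^{-\beta}|\cF_t]}{\gamma}\to\Ei(x_t),
\end{equation}
where $\Ei(x_T):=0$. By~\eqref{eq:e}, $e(p)/\gamma\to0$ ucp. Taking $t=0$ gives $a(p)\sim\gamma\,\Ei(x_0)$.
Because $a(p)\le\beta E^Q[\log^+Z_T]$, the entropy is infinite.

The function $h(t,v):=\Ei(v/(2(T-t)))$ satisfies $h_t+2h_v+2vh_{vv}=0$ and
$h_v=-v^{-1}e^{-v/(2(T-t))}$. Moreover, $h(t,V_t)\to0$ as $t\to T$, since $V_T>0$. It\^o's formula shows that
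\[
  (\vartheta\sint R)_t=\tfrac\nu2\big(\Ei(x_0)-\Ei(x_t)\big),\qquad0\le t\le T.
\]
In particular, $N_t:=\Ei(x_t)/\Ei(x_0)$ is a nonnegative local $Q$-martingale. By~\eqref{eq:bessel} and
Lemma~\ref{le:scheffe}, $N(p)\to N$ ucp. Now~\eqref{eq:expansion} yields
$\hG(p)/\sqrt\beta\to\frac\nu2\Ei(x_0)(1-N)=\vartheta\sint R$.
\end{proof}

\appendix
\section{Convergence of Continuous Local Martingales}

We record two standard lemmas. Fix $Q\in\sM$, and recall that a ucp limit of continuous local
$Q$-martingales is again a continuous local $Q$-martingale.

\begin{Lemma}\label{le:ucp}
Let $G^n\in\sG$ and let $\xi^n,\xi$ be continuous adapted processes.
\begin{enumerate}
\item We have $G^n\to0$ if and only if $\br{G^n}_T\to0$ in probability. The sequence $(G^n)$ is tight if and
only if $(\br{G^n}_T)$ is bounded in probability.
\item The space $\sG$ is closed under ucp limits.
\item If $(G^n)$ is tight and $\xi^n\to0$ ucp, then $\xi^n\sint G^n\to0$. If $G^n\to G$ and $\xi^n\to\xi$ ucp,
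then $\xi^n\sint G^n\to\xi\sint G$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For a continuous local $Q$-martingale $M$ with $M_0=0$ and $x,y>0$, stopping gives
\[
  Q[\|M\|>x]\le\frac y{x^2}+Q[\br M_T>y],\qquad
  Q[\br M_T>y]\le\frac{x^2}y+Q[\|M\|>x].
\]
This proves (i), for general continuous local martingales as well. Then (iii) follows from
$\br{\xi\sint G}_T\le\|\xi\|^2\br G_T$. If $G^n\to M$ ucp, write $M=G+N$ with $G\in\sG$ and $N$ orthogonal. Then
$\br N_T\le\br{M-G^n}_T\to0$ in probability, which proves (ii).
\end{proof}

\begin{Lemma}\label{le:scheffe}
Let $N^n$ be nonnegative $Q$-martingales and $N$ a nonnegative local $Q$-martingale, all starting at $1$. Let
$\tau_k:=\inf\{t:N_t\ge k\}\wedge T$. The following are equivalent:
\begin{enumerate}
\item $N^n\to N$ ucp;
\item $N^n_{\tau_k}\to N_{\tau_k}$ in probability for all $k\geq1$;
\item $N^n_{\tau_k}\to N_{\tau_k}$ in $L^1(Q)$ for all $k\geq1$.
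\end{enumerate}
\end{Lemma}

\begin{proof}
Clearly (i) implies (ii). All the variables in (ii) are nonnegative with mean one, so Scheff\'e's lemma gives
(iii). Finally, (iii) and Doob's inequality imply ucp convergence on $[0,\tau_k]$, and $Q[\tau_k<T]\le1/k$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Acc.05}
B.~Acciaio. Absolutely continuous optimal martingale measures.
\emph{Statist. Decisions}, 23:81--100, 2005.

\bibitem{BM.16}
E.~Boguslavskaya and D.~Muravey. An explicit solution for optimal investment in Heston model.
\emph{Theory Probab. Appl.}, 60:679--688, 2016.

\bibitem{Doeblin.40}
W.~Doeblin. Sur l'ensemble de puissances d'une loi de probabilit\'e.
\emph{Studia Math.}, 9:71--96, 1940.

\bibitem{Dudley.77}
R.~M. Dudley. Wiener functionals as It\^o integrals.
\emph{Ann. Probab.}, 5:140--141, 1977.

\bibitem{GR.02}
P.~Grandits and T.~Rheinl\"ander. On the minimal entropy martingale measure.
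\emph{Ann. Probab.}, 30:1003--1038, 2002.

\bibitem{HK.79}
J.~M. Harrison and D.~M. Kreps. Martingales and arbitrage in multiperiod securities markets.
\emph{J. Econom. Theory}, 20:381--408, 1979.

\bibitem{HP.81}
J.~M. Harrison and S.~R. Pliska. Martingales and stochastic integrals in the theory of continuous trading.
\emph{Stochastic Process. Appl.}, 11:215--260, 1981.

\bibitem{KabanovStricker.02}
Yu.~Kabanov and C.~Stricker. On the optimal portfolio for the exponential utility maximization: remarks to the
six-author paper. \emph{Math. Finance}, 12:125--134, 2002.

\bibitem{Kardaras.13}
C.~Kardaras. On the closure in the Emery topology of semimartingale wealth-process sets.
\emph{Ann. Appl. Probab.}, 23:1355--1376, 2013.

\bibitem{KZ.11}
C.~Kardaras and G.~\v{Z}itkovi\'c. Stability of the utility maximization problem with random endowment in
incomplete markets. \emph{Math. Finance}, 21:313--333, 2011.

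\bibitem{KS.99}
D.~Kramkov and W.~Schachermayer. The asymptotic elasticity of utility functions and optimal investment in
incomplete markets. \emph{Ann. Appl. Probab.}, 9:904--950, 1999.

\bibitem{MT.03}
M.~Mania and R.~Tevzadze. A unified characterization of $q$-optimal and minimal entropy martingale measures by
semimartingale backward equations. \emph{Georgian Math. J.}, 10:289--310, 2003.

\bibitem{NY.06}
A.~Nikeghbali and M.~Yor. Doob's maximal identity, multiplicative decompositions and enlargements of filtrations.
\emph{Illinois J. Math.}, 50:791--814, 2006.

\bibitem{Nutz.10}
M.~Nutz. The opportunity process for optimal consumption and investment with power utility.
\emph{Math. Financ. Econ.}, 3:139--159, 2010.

\bibitem{Nutz.12}
M.~Nutz. Risk aversion asymptotics for power utility maximization.
\emph{Probab. Theory Related Fields}, 152:703--749, 2012. arXiv:1003.3582.

\bibitem{RY.99}
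D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}.
Springer, Berlin, 3rd edition, 1999.

\bibitem{RoynetteYor.09}
B.~Roynette and M.~Yor. \emph{Penalising Brownian Paths}.
Lecture Notes in Math. 1969. Springer, Berlin, 2009.

\bibitem{Sch.01}
W.~Schachermayer. Optimal investment in incomplete markets when wealth may become negative.
\emph{Ann. Appl. Probab.}, 11:694--734, 2001.

\bibitem{Xing.17}
H.~Xing. Stability of the exponential utility maximization problem with respect to preferences.
\emph{Math. Finance}, 27:38--67, 2017.

\bibitem{Yor.80}
M.~Yor. Loi de l'indice du lacet brownien, et distribution de Hartman--Watson.
\emph{Z. Wahrsch. Verw. Gebiete}, 53:71--95, 1980.

\end{thebibliography}

\end{document}
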